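\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\numberwithin{figure}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Gp}{\mathbb{G}_{\rm pot}}
\newcommand{\acal}{\mathcal{A}}
\newcommand{\bcal}{\mathcal{B}}
\newcommand{\ccal}{\mathcal{C}}
\newcommand{\dcal}{\mathcal{D}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\jcal}{\mathcal{J}}
\newcommand{\lcal}{\mathcal{L}}
\newcommand{\pcal}{\mathcal{P}}
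\newcommand{\rcal}{\mathcal{R}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\tcal}{\mathcal{T}}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\mi}{m_{\rm in}}
\newcommand{\ve}{{\vec\epsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\card}{card}

\begin{document}

\title{The critical tolerance for approximate Nash equilibria\\ in the mean field limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate Nash equilibria of $N$ player games recover every equilibrium of the limiting mean field game, while exact equilibria need not. We locate the tolerance $\epsilon_N$ at which one behavior gives way to the other, for closed-loop diffusion games on the torus with smooth costs and no monotonicity. In every such game, an $\epsilon$-Nash equilibrium is within relative entropy $e^{CN}\epsilon$ of the exact one, so at most one mean field equilibrium survives a small enough exponential tolerance. For an open and dense set of potential games, every mean field equilibrium, saddle points included, survives every tolerance $e^{-o(N)}$. For generic games without a potential, every equilibrium survives every polynomial tolerance.
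\end{abstract}

\section{Introduction}\label{Sec:Intro}
When a sequence of games converges, the limit may have equilibria that are far from all equilibria along the sequence. Feinstein~\cite{F20} showed, for parameterized games with a fixed number of players, that approximate equilibria restore the missing ones, provided that the tolerance is sent to zero after the parameter has converged. That paper ends by asking for the appropriate approximate $N$ player game for a given mean field game. The order of the two limits matters, and so the question has a quantitative core. How small can the tolerance $\epsilon_N$ of the $N$ player game be before mean field equilibria are lost?

The two extremes have been studied at length. If $\epsilon_N\to0$ slowly enough then nothing is lost; see \cite{HMC06,L16,L20,LL23,IZ24}. The general rates that we know of are low powers of $N$, such as $N^{-1/2}$ in \cite{HMC06} and $N^{-1}$ in \cite{BHK14}; see \cite{DT26} for a recent uniform version of the approximation. If $\epsilon_N=0$ then equilibria can be lost \cite{NST20}. For several classes of potential games only minimizers of the potential remain. This is shown for a two state model in \cite{CDFP19}, and for open-loop games in \cite{DF20,CD26,DJS26}. We are not aware of an earlier result that locates the transition.

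Figure~\ref{Fig} summarizes our answer, which is proved in Theorem~\ref{Thm:Main}. There $h$ is the set of mean field equilibria, and $h^\ve$ is the set of deterministic limits of $\epsilon_N$-Nash equilibria for a sequence $\ve=(\epsilon_N)$ tending to zero. For generic potential games with several equilibria, the transition occurs when $\log(1/\epsilon_N)$ is of order $N$. Any selection made by the exact equilibria of such a game therefore rests on gains smaller than $e^{-o(N)}$, for every choice of the $o(N)$.

\begin{figure}[t]
\centering
$\boxed{\begin{array}{lll}
\log(1/\epsilon_N)=O(\log N): & h^\ve=h & \text{for generic games,}\\[2pt]
\log(1/\epsilon_N)=o(N): & h^\ve=h & \text{for generic potential games,}\\[2pt]
\log(1/\epsilon_N)\geq CN: & h^\ve=h^{\vec0},\ \ \card h^\ve\leq1 & \text{for every game.}
\end{array}}$
\caption{The mean field equilibria that survive a tolerance $\epsilon_N\to0$.}
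\label{Fig}
\end{figure}

There are two main new ingredients. The first is a decomposition of the $N$ exact value functions into one common function and remainders that are bounded in $\ell^2$, uniformly in $N$. It yields the stability constant $e^{CN}$. The second is a way to pass through conjugate times, at which the linearized mean field game is singular and the usual construction of a smooth solution of the master equation breaks down. The players hold a public lottery that moves them, with small probability, to another equilibrium. The odds of this lottery absorb the fluctuations of the population.

Several tools are borrowed. Solutions of the master equation were used as approximate solutions of the Nash system in \cite{CDLL19}, and for concentration estimates in \cite{DLR20}. Our regular equilibria are the stable solutions of \cite{BC18}. Localization near a stable trajectory appears for mean field control in \cite{CS23,CJMS23}. Continuation values as state variables and public randomization come from the theory of repeated games; see \cite{APS90}, and \cite{FRZ22} for dynamic programming with sets of values. The contraction in Lemma~\ref{Lem:Correct} follows the method of \cite{T08}.

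Section~\ref{Sec:Example} explains the obstruction and the lottery in an example. Section~\ref{Sec:Setting} fixes the model, Section~\ref{Sec:Exact} treats exponentially small tolerances, and Section~\ref{Sec:Approx} constructs the approximate equilibria and proves the main theorem. Appendix~\ref{App:Fixed} collects what we need about the mean field system, and Appendix~\ref{App:Generic} contains the genericity arguments.

\section{Motivating example}\label{Sec:Example}
We use the terminology of Section~\ref{Sec:Setting}. Players move on the circle with Hamiltonian $H(p)=\sqrt{1+p^2}$ and start from the uniform distribution. There is no running interaction, and the terminal cost is
\[G(m)=-K\tanh(\ip{\varphi}{m})\,\varphi,\qquad \varphi(x)=\sqrt2\cos(2\pi x).\]
This is a potential game, and the uniform flow is an equilibrium. Perturb the population at time $t$, and let $y_{t'}$ be the resulting first order change of $\ip{\varphi}{m_{t'}}$. With $\lambda_1=4\pi^2$, the linearized equilibrium condition is
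\[(1-k(t))\,y_T=e^{-\lambda_1(T-t)}y_t,\qquad k(t):=\tfrac K2\big(1-e^{-2\lambda_1(T-t)}\big).\]
Take $K$ so large that $k(0)>1$. The equation is uniquely solvable at $t=0$, so the equilibrium persists in nearby games. It does not minimize the potential: the second variation \eqref{Eq:Second} in the direction $v(t)=e^{-\lambda_1(T-t)}\varphi$ equals $k(0)(1-k(0))/K<0$. Hence all nearby potential games have at least two equilibria.

At the time $t_0$ with $k(t_0)=1$, the equation has no solution unless $y_{t_0}=0$. With $N$ players, however, $y_{t_0}$ is random and of order $N^{-1/2}$. No adjustment of the strategies of that order restores equilibrium.

Suppose now that at a time $s>t_0$ the players switch, with probability $\eta$, to another continuation equilibrium whose value function differs by $q$. For $t\leq s$ the linearized condition becomes
\[(1-k(t))\,y_T+\tfrac{\eta}{2}\ip{\varphi}{q}\,e^{-\lambda_1(T-s)}\big(1-e^{-2\lambda_1(s-t)}\big)=e^{-\lambda_1(T-t)}y_t.\]
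If $\ip{\varphi}{q}\neq0$, this is solvable for $(y_T,\eta)$ at every $t$. Informally, if $\eta$ starts at a small level $\kappa$, the fluctuations exhaust it with probability about $e^{-cN\kappa^2}$, while the switch itself has probability about $\kappa$. Sending $\kappa$ to zero slowly should then recover the uniform flow at any subexponential tolerance. Section~\ref{Sec:Approx} makes this argument rigorous in general.

\section{Limits of $N$ player equilibria}\label{Sec:Main}

\subsection{Setting and notation}\label{Sec:Setting}
Fix $T>0$, $d\geq1$ and an integer $r>d/2+3$. Let $\HH^\sigma$ be the Sobolev space of order $\sigma$ on $\T^d=\R^d/\mathbb{Z}^d$, with norm $\|\cdot\|_\sigma$. The probability measures form a bounded subset of $\HH^{3-r}$, on which $\|\cdot\|_{-r}$ metrizes weak convergence. Let $\G$ be the Fr\'echet space of smooth maps $\HH^{-r}\to\HH^{r+1}$ that are bounded along with each of their derivatives. It contains, for instance, the costs $m\mapsto g(\cdot,(\phi*m)(\cdot))$ with $g,\phi$ smooth, after a cutoff away from the probability measures. Let $\Gp\subseteq\G$ be the closed subspace of maps that are derivatives of a real function on $\HH^{-r}$, called a potential.

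\begin{assumption}\label{Ass}
The action set $A\subseteq\R^d$ is compact and convex. The cost $L:\T^d\times A\to\R$ is continuous and convex in the action. The Hamiltonian $H(x,p):=\max_{a\in A}\{-a\cdot p-L(x,a)\}$ is smooth, with $0<D^2_{pp}H\leq\Lambda I$. The costs $F,G$ belong to $\G$, and the initial distribution has a positive density $\mi\in\HH^r$.
\end{assumption}

This assumption is in force throughout. Constants $c,C>0$ may change from line to line and never depend on $N$. The optimal action is $\sa(x,p):=-D_pH(x,p)\in A$, so $H$ and $\sa$ are Lipschitz in $p$. Taking $p'=p-(a-\sa(x,p))/\Lambda$ in the inequality $L(x,a)\geq-a\cdot p'-H(x,p')$ gives
\begin{equation}\label{Eq:Gap}
\gap(x,a,p):=L(x,a)+a\cdot p+H(x,p)\geq\tfrac1{2\Lambda}|a-\sa(x,p)|^2 .
\end{equation}
The gap vanishes at $a=\sa(x,p)$.

Let $X=(X^1,\dots,X^N)$ be the canonical process in $(\T^d)^N$. Under $\PP^0$ the initial states are independent with law $\mi$, and $(X-X_0)/\sqrt2$ is an independent Brownian motion. Let $(\fcal_t)$ be the augmented filtration. For a bounded progressive $\alpha$, Girsanov's theorem gives an equivalent law $\PP^\alpha$ under which
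\[dX^i_t=\alpha^i_t\,dt+\sqrt2\,dB^i_t,\]
and martingales can be represented as integrals against the Brownian motion $B$. Write $\hat m_x:=\frac1N\sum_j\delta_{x_j}$ and $\hat m_t:=\hat m_{X_t}$.

\begin{definition}
A \textbf{strategy} is a progressive $A$-valued process. The cost of player $i$ is
\[J^i(\alpha):=\E^\alpha\Big[\int_0^T\big(L(X^i_t,\alpha^i_t)+F(\hat m_t)(X^i_t)\big)dt+G(\hat m_T)(X^i_T)\Big].\]
A profile $\alpha$ is an \textbf{$\epsilon$-Nash equilibrium} if no player can lower her cost by more than $\epsilon$ by changing only her own strategy. For $\ve=(\epsilon_N)$, let $h^\ve$ be the set of flows $m\in C([0,T];\HH^{-r})$ such that $\sup_t\|\hat m_t-m_t\|_{-r}\to0$ in probability along some sequence of $\epsilon_N$-Nash equilibria.
\end{definition}

\begin{definition}
A \textbf{mean field equilibrium} from $(t_1,m_{t_1})$, where $m_{t_1}\in\HH^r$ is a positive probability density, is a solution $\mu=(u,m)\in C([t_1,T];\HH^{r+1}\times\HH^r)$ of
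\begin{equation}\label{Eq:MFG}
-\partial_tu-\Delta u+H(x,Du)=F(m_t),\qquad \partial_tm-\Delta m+\dv(m\,\sa(x,Du))=0,\qquad u(T)=G(m_T)
\end{equation}
with that initial density. The set of flows $m$ of equilibria from $(0,\mi)$ is denoted by $h$.
\end{definition}

For an array $z=(z^{ij})_{i,j\leq N}$ of vectors in $\R^d$, with rows $z^i$, set
\[f^i(x,z):=F(\hat m_x)(x_i)-H(x_i,z^{ii})+\sum_{j\neq i}\sa(x_j,z^{jj})\cdot z^{ij}.\]
We will use the following standard estimate. Suppose that $\Theta$ takes values in a Hilbert space and solves $d\Theta=-k\,dt+\sqrt2\,\Upsilon\cdot dB$ with $\Theta_\tau=0$, all processes being square integrable. It\^o's formula for $e^{2\lambda t}|\Theta|^2$ gives, for $\lambda>0$ and stopping times $\sigma\leq\tau$,
\begin{equation}\label{Eq:BSDE}
\E\Big[\int_\sigma^\tau e^{2\lambda t}\big(\lambda|\Theta|^2+|\Upsilon|^2\big)dt\,\Big|\,\fcal_\sigma\Big]\leq\frac1\lambda\,\E\Big[\int_\sigma^\tau e^{2\lambda t}|k|^2dt\,\Big|\,\fcal_\sigma\Big].
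\end{equation}
Here and below, $|\cdot|$ is the Euclidean, Hilbert or Hilbert--Schmidt norm. It is never normalized by $N$.

\subsection{Exact equilibria and exponentially small tolerances}\label{Sec:Exact}
The first result is known in much greater generality \cite{L20}. Its proof is short in our setting.

\begin{proposition}\label{Prop:Inclusion}
If $\epsilon_N\to0$ then $h^\ve\subseteq h$.
\end{proposition}
\begin{proof}
Let $m\in h^\ve$, with equilibria $\alpha=\alpha^N$, and let $u$ solve the backward equation in \eqref{Eq:MFG} for this $m$. If $\alpha'$ differs from $\alpha$ for player $i$ only, then $d\PP^{\alpha'}/d\PP^\alpha$ is bounded in $L^2$, so $\hat m\to m$ under $\PP^{\alpha'}$ as well. It\^o's formula gives, uniformly in $i$ and $\alpha'$,
\[J^i(\alpha')=\ip{u(0)}{\mi}+\E^{\alpha'}\int_0^T\gap\big(X^i_t,\alpha'^i_t,Du(t,X^i_t)\big)dt+o(1).\]
By \eqref{Eq:Gap}, $\max_i\E^\alpha\int_0^T|\alpha^i_t-\sa(X^i_t,Du(t,X^i_t))|^2dt\to0$. Passing to the limit in It\^o's formula for $\ip{\varphi}{\hat m_t}$, with $\varphi$ smooth, yields the forward equation.
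\end{proof}

The Nash system
\[-\partial_tV^i-\sum_j\Delta_jV^i=f^i\big(x,(D_jV^k)_{k,j}\big),\qquad V^i(T,x)=G(\hat m_x)(x_i),\]
is semilinear, with linear growth in the gradient. It thus has a classical solution with H\"older continuous derivatives \cite{LSU68}, and the feedbacks $\alpha^{*i}:=\sa(x_i,D_iV^i)$ form an exact Nash equilibrium. Write $\lcal:=\partial_t+\sum_j(\Delta_j+\alpha^{*j}\cdot D_j)$, so that
\begin{equation}\label{Eq:LV}
\lcal V^i=H(x_i,D_iV^i)+\alpha^{*i}\cdot D_iV^i-F(\hat m_x)(x_i).
\end{equation}

\begin{lemma}\label{Lem:Decomp}
There are maps $\omega(t,x)\in\HH^{r-1}$ and $\nu(t,x)\in\R^N$ such that
\[V^i(t,x)=\omega(t,x)(x_i)+\nu^i(t,x),\qquad |\omega|+|\nu|\leq C,\qquad |D_x\omega|+|D_x\nu|\leq C\sqrt N .\]
\end{lemma}
\begin{proof}
We begin with a gradient bound. Let $\Theta(t,x)$ be a $C^{1,2}$ map into a Euclidean space of any dimension. We claim that
\begin{equation}\label{Eq:Grad}
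|\Theta|+|D_x\Theta(T,\cdot)|\leq C\ \text{ and }\ |\lcal\Theta|\leq C(\sqrt N+|D_x\Theta|)\quad\Longrightarrow\quad|D_x\Theta|\leq C'\sqrt N .
\end{equation}
By Gaussian integration by parts and Bessel's inequality, $|D_xe^{s\Delta_x}\phi|\leq(2s)^{-1/2}\sup|\phi|$ in all dimensions. Let $M:=\sup|D_x\Theta|$. Since $|\alpha^*|\leq C\sqrt N$, we have $|(\partial_t+\Delta_x)\Theta|\leq C\sqrt N(1+M)$. Duhamel's formula on $[t,(t+s)\wedge T]$ then gives $M\leq C+Cs^{-1/2}+C\sqrt{sN}(1+M)$. Taking $s=c/N$ proves \eqref{Eq:Grad}.

Let $\omega(t,x)(y)$ be the value of an extra player at $y\in\T^d$ whom the others ignore. It is the classical solution of
\[\lcal\omega+\Delta_y\omega-H(y,D_y\omega)+F(\hat m_x)=0,\qquad\omega(T,x)=G(\hat m_x).\]
With $\E_{t,x}$ denoting expectation under the equilibrium dynamics started at $(t,x)$,
\[\omega(t,x)=\E_{t,x}\Big[e^{(T-t)\Delta_y}G(\hat m_T)+\int_t^Te^{(s-t)\Delta_y}\big(F(\hat m_s)-H(\cdot,D_y\omega(s,X_s))\big)ds\Big].\]
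The estimates for the Hamilton--Jacobi equation recalled in Appendix~\ref{App:Fixed} apply to this formula after taking suprema over $x$. They give $\|\omega\|_{r+1}\leq C$. Hence $\omega$ and $\lcal\omega$ are bounded in $\HH^{r-1}$. Apply It\^o's formula for the squared norm, and \eqref{Eq:Grad}, to the finite Fourier truncations of $\omega$ in $y$. Removing the truncation, we obtain
\begin{equation}\label{Eq:Omega}
\E_{t,x}\int_t^T|D_x\omega(s,X_s)|^2ds\leq C,\qquad|D_x\omega|\leq C\sqrt N .
\end{equation}

Now put $\nu^i:=V^i-\omega(t,x)(x_i)$. The chain rule gives
\[\lcal\big[\omega(t,x)(x_i)\big]=\big(H(\cdot,D_y\omega)+\alpha^{*i}\cdot D_y\omega-F(\hat m_x)+2\dv_yD_i\omega\big)(x_i).\]
Moreover $D_iV^i-(D_y\omega)(x_i)=D_i\nu^i+(D_i\omega)(x_i)$. By \eqref{Eq:LV} and the embedding $\HH^{r-1}\subseteq C^2$, it follows that $|\lcal\nu^i|\leq C(|D_i\nu^i|+\|D_i\omega\|_{r-1})$. Only the derivative of $\omega$ in $x_i$ enters the bound for $\nu^i$. Summing squares therefore loses no factor of $N$:
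\[|\lcal\nu|\leq C(|D_x\nu|+|D_x\omega|),\qquad\nu(T,\cdot)=0.\]
The first bound in \eqref{Eq:Omega}, It\^o's formula for $|\nu|^2$ and Gronwall's lemma give $|\nu|\leq C$. The second bound and \eqref{Eq:Grad} then give $|D_x\nu|\leq C\sqrt N$.
\end{proof}

\begin{theorem}\label{Thm:Rigid}
There is a constant $C_*$ such that, for all $N\geq1$ and $\epsilon\geq0$, every $\epsilon$-Nash equilibrium $\alpha$ satisfies the relative entropy bound
\[\operatorname{Ent}\big(\PP^\alpha\,\big|\,\PP^{\alpha^*}\big)\leq e^{C_*N}\epsilon .\]
\end{theorem}
\begin{proof}
We work under $\PP^\alpha$. Let $(Y^i,Z^i)$ solve the Lipschitz backward equation
\[dY^i=\big(H(X^i,Z^{ii})+\alpha^i\cdot Z^{ii}-F(\hat m_t)(X^i)\big)dt+\sqrt2\,Z^i\cdot dB,\qquad Y^i_T=G(\hat m_T)(X^i_T).\]
The deviation $\sa(X^i,Z^{ii})$ costs $\E Y^i_0$, whereas $J^i(\alpha)=\E Y^i_0+\E\int_0^T\gap(X^i,\alpha^i,Z^{ii})dt$. The last expectation is therefore at most $\epsilon$. Set
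\[w^i:=Y^i-V^i(t,X),\qquad\zeta^{ij}:=Z^{ij}-D_jV^i,\qquad\beta:=\alpha-\alpha^*(t,X).\]
For $\lambda\geq N$, write $[k]:=\E\int_0^Te^{2\lambda t}|k|^2dt$ and $S:=\sum_i[\zeta^{ii}]$. By \eqref{Eq:Gap},
\begin{equation}\label{Eq:Beta}
[\beta]\leq2\Lambda^2S+4\Lambda e^{2\lambda T}N\epsilon .
\end{equation}

By \eqref{Eq:LV}, the drift of $w^i$ is $O(|\zeta^{ii}|)-\sum_{j\neq i}\beta^j\cdot D_jV^i$. Lemma~\ref{Lem:Decomp} splits the last sum as $k_t(X^i_t)+k^i_t$, where
\[k:=\sum_j\beta^j\cdot D_j\omega\in\HH^{r-1},\qquad k^i:=\sum_{j\neq i}\beta^j\cdot D_j\nu^i-\beta^i\cdot(D_i\omega)(X^i),\]
and $|k|^2+\sum_i|k^i|^2\leq CN|\beta|^2$. We treat the common part $k$ once for all players. Let $\Theta$ be the $\HH^{r-1}$-valued solution of $d\Theta=-k\,dt+\sqrt2\sum_j\Upsilon^j\cdot dB^j$ with $\Theta_T=0$. By \eqref{Eq:BSDE},
\begin{equation}\label{Eq:Theta}
N[\Theta]+[\Upsilon]\leq CN[\beta]/\lambda .
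\end{equation}
The map $x\mapsto\delta_x$ is $C^2$ into $\HH^{1-r}$, so It\^o's product rule applies to $\Theta_t(X^i_t)$. The process $\tilde w^i:=w^i-\Theta_t(X^i_t)$ vanishes at $T$ and has drift
\[O(|\zeta^{ii}|)-k^i-\big(\Delta\Theta+\alpha^i\cdot D\Theta+2\dv\Upsilon^i\big)(X^i).\]
Its martingale part is $\sqrt2\int\tilde\zeta^i\cdot dB$, where $\tilde\zeta^{ii}=\zeta^{ii}-(\Upsilon^i+D\Theta)(X^i)$. Apply \eqref{Eq:BSDE} to $\tilde w\in\R^N$ and use \eqref{Eq:Theta}. This gives $[\tilde\zeta]\leq C(S+N[\beta])/\lambda$, and so
\[S\leq C\big([\tilde\zeta]+[\Upsilon]+N[\Theta]\big)\leq C(S+N[\beta])/\lambda .\]
Take $\lambda=C_1N$ with $C_1$ so large that $2\Lambda^2S\leq[\beta]/2$. Then \eqref{Eq:Beta} yields $[\beta]\leq8\Lambda Ne^{2C_1TN}\epsilon$. The entropy equals $\frac14\E\int_0^T|\beta|^2dt$, which completes the proof.
\end{proof}

\subsection{Approximate Nash equilibria}\label{Sec:Approx}
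We turn to the construction of equilibria. The first step shows that a plan which is consistent up to errors of order $1/N$ can be made exact until it fails. In the statement, $y^i$ is the continuation cost promised to player $i$, and $\bcal$ is the event that the plan fails. The set $\wcal$ consists of very short time windows that are reserved for lotteries.

\begin{lemma}\label{Lem:Correct}
Let $\tau\leq T$ be a stopping time and $\bcal\in\fcal_\tau$. Let $\wcal$ be a progressive set of times of length at most $C_0e^{-N}$, and put $\scal:=[0,\tau)\setminus\wcal$. Suppose that adapted processes satisfy, for $t\leq\tau$,
\[y^i_t=y^i_0-\int_0^t1_\scal f^i(X,z)\,ds+\int_0^tz^i\cdot dX+R^i_t,\qquad|y^i|\leq C_0,\qquad|R^i|\leq C_0/N .\]
Suppose also that $|z^{ij}|\leq C_0/N$ on $\scal$ for $j\neq i$, and that outside $\bcal$ we have $\tau=T$ and $y^i_T=G(\hat m_T)(X^i_T)$. Let $\Q:=\PP^a$, where $a^j:=1_\scal\,\sa(X^j,z^{jj})$.

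For large $N$ there is then an $\epsilon$-Nash equilibrium $\alpha$ with
\[\epsilon=C\big(\Q(\bcal)^{1/2}+e^{-N/3}\big)\qquad\text{and}\qquad\PP^\alpha(\ccal)\leq C\big(\Q(\ccal)^{1/2}+e^{-N/3}\big)\quad\forall\,\ccal\in\fcal_\tau .\]
The constant $C$ and the lower bound on $N$ depend only on $C_0$ and the data.
\end{lemma}
\begin{proof}
We seek $Y=y-R+w$ and $Z=z+\zeta$ such that
\begin{equation}\label{Eq:Exact}
dY^i=-1_\scal f^i(X,Z)\,dt+Z^i\cdot dX,\qquad Y^i_\tau=y^i_\tau .
\end{equation}
Under $\Q$ this reads $dw^i=-1_\scal(g^i_1+g^i_2)(\zeta)\,dt+\sqrt2\,\zeta^i\cdot dB$ with $w^i_\tau=R^i_\tau$. Here, writing $\beta^j:=1_\scal\,\sa(X^j,z^{jj}+\zeta^{jj})-a^j$,
\[g_1^i:=H(X^i,z^{ii})-H(X^i,z^{ii}+\zeta^{ii})-a^i\cdot\zeta^{ii}+\sum_{j\neq i}\beta^j\cdot z^{ij},\qquad g^i_2:=\sum_{j\neq i}\beta^j\cdot\zeta^{ij}.\]
Let $\|k\|_*^2$ be the essential supremum of $\E^\Q[\int_\sigma^\tau e^{2\lambda t}|k|^2dt\,|\,\fcal_\sigma]$ over all outcomes and stopping times $\sigma\leq\tau$. Put $\|\zeta\|:=\max_i\|\zeta^i\|_*$. The map $\zeta\mapsto\beta$ is $\Lambda\sqrt N$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$. Using this for $g_2$, and the bound on $z^{ij}$ for $g_1$, we get
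\begin{align*}
\|1_\scal(g_1^i(\zeta)-g_1^i(\zeta'))\|_*&\leq C\|\zeta-\zeta'\|,\\
\E^\Q\Big[\int_\sigma^\tau1_\scal|g^i_2(\zeta)-g^i_2(\zeta')|\,dt\,\Big|\,\fcal_\sigma\Big]&\leq\Lambda\sqrt N\,(\|\zeta\|+\|\zeta'\|)\,\|\zeta-\zeta'\| .
\end{align*}

Let $\Phi(\zeta)$ be the martingale integrand obtained when the driver is frozen at $\zeta$. It is linear in the driver and the terminal value, so we may estimate three contributions separately. By \eqref{Eq:BSDE}, we can fix $\lambda$ so that the contribution of $g_1$ is $\frac14$-Lipschitz. For the other two, suppose that a terminal value and all conditional $L^1$ norms of a driver are at most $\gamma$. Then the solution is bounded by $2\gamma$, and It\^o's formula for its square bounds the $\|\cdot\|_*$ norm of its integrand by $C\gamma$. Hence
\[\|\Phi(0)\|\leq C/N,\qquad\|\Phi(\zeta)-\Phi(\zeta')\|\leq\big(\tfrac14+C\sqrt N(\|\zeta\|+\|\zeta'\|)\big)\|\zeta-\zeta'\| .\]
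For large $N$, $\Phi$ is a contraction of the ball of radius $2C/N$. Its fixed point gives a solution of \eqref{Eq:Exact} with $Y$ bounded and $\|\beta\|_*^2\leq C/N$.

Let $\alpha^j:=\sa(X^j,Z^{jj})$ on $\scal$, and let $\alpha^j$ be a fixed action elsewhere. Let $\alpha'$ differ from $\alpha$ at most for player $i$, and put $\Q':=\PP^{1_\scal\alpha'}$. Under $\Q'$, the bounded process $Y^i+\int_0^\cdot1_\scal(L+F)dt$ has drift $1_\scal\gap(X^i,\alpha'^i,Z^{ii})\geq0$, which vanishes if $\alpha'=\alpha$. Thus $\alpha'=\alpha$ minimizes
\[\tilde J^i(\alpha'):=\E^{\Q'}\Big[\int_0^\tau1_\scal\big(L(X^i,\alpha'^i)+F(\hat m_t)(X^i)\big)dt+y^i_\tau\Big].\]
On $\fcal_\tau$, the relative entropy of $\PP^{\alpha'}$ with respect to $\Q'$ is at most $CNe^{-N}$. By Pinsker's inequality their total variation distance there is at most $Ce^{-N/3}$. Consequently
\[|J^i(\alpha')-\tilde J^i(\alpha')|\leq C\big(\Q'(\bcal)+e^{-N/3}\big).\]

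It remains to show that $\Q'(\cdot)\leq C\,\Q(\cdot)^{1/2}$. The density $d\Q'/d\Q$ is the stochastic exponential of a martingale $M$ with $\langle M\rangle_T\leq C+\frac12\int_0^\tau|\beta|^2dt$. Its second moment is at most $(\E^\Q e^{6\langle M\rangle_T})^{1/2}$. The John--Nirenberg inequality \cite[Chapter 2]{K94} states that $\E\exp\int_0^\tau k\,dt\leq(1-\gamma)^{-1}$ if $k\geq0$ and $\E[\int_\sigma^\tau k\,dt\,|\,\fcal_\sigma]\leq\gamma<1$ for all $\sigma$. It applies with $k=3|\beta|^2$ and $\gamma=C/N$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The plans will be built from chains of mean field equilibria. Along an equilibrium $\mu=(u,m)$, write $b:=\sa(x,Du)$ and $\Gamma:=D^2_{pp}H(x,Du)$. The linearization of \eqref{Eq:MFG} is
\begin{equation}\label{Eq:Lin}
\begin{aligned}
-\partial_tv-\Delta v-b\cdot Dv&=DF(m_t)\rho_t,\qquad v(T)=DG(m_T)\rho_T,\\
\partial_t\rho-\Delta\rho+\dv(b\rho)&=\dv(m\Gamma Dv).
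\end{aligned}
\end{equation}

\begin{definition}\label{Defn:Chain}
Let $\mu$ be an equilibrium on $[t_1,T]$. A time $t$ is \textbf{conjugate} if \eqref{Eq:Lin} has a nonzero solution on $[t,T]$ with $\rho_t=0$. We call $\mu$ \textbf{regular} if $t_1$ is not conjugate, and \textbf{free} if no time is conjugate.

Let $t_1<s<T$. An equilibrium $\mu'=(u',m')$ from $(s,m_s)$ \textbf{supports} $\mu$ if the following hold.
\begin{enumerate}
\item No time in $[s,T]$ is conjugate for $\mu$.
\item For each $t\in[t_1,s)$, the triples $(v,\rho,\eta)$ that solve \eqref{Eq:Lin} on $[t,s)$ and on $[s,T]$, with $\eta\in\R$, $\rho$ continuous, $\rho_t=0$ and $v(s-)=v(s)+\eta\,(u'(s)-u(s))$, form a space of dimension one.
\end{enumerate}
A \textbf{chain} of length $n\geq0$ is a sequence of regular equilibria $\mu^j=(u^j,m^j)$, $0\leq j\leq n$, such that $\mu^0$ starts from $(0,\mi)$ and $\mu^{j+1}$ supports $\mu^j$. It is \textbf{complete} if $\mu^n$ is free.
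\end{definition}

\begin{proposition}\label{Prop:Build}
Consider a chain of length $n$, with $n\geq1$ if it is not complete. There are $c,C,\kappa_0>0$ such that, for large $N$ and all $\kappa\in[N^{-1/2},\kappa_0]$, some $\epsilon$-Nash equilibrium $\alpha$ satisfies
\[\epsilon=Ce^{-cN\kappa^2}+C\kappa^{n/2},\qquad\PP^\alpha\Big(\sup_t\|\hat m_t-m^0_t\|_{-r}>C\kappa\Big)\leq Ce^{-cN\kappa^2}+C\kappa^{1/2}.\]
If the chain is complete, the term $C\kappa^{n/2}$ can be omitted from $\epsilon$.
\end{proposition}
\begin{proof}
Let $0=s_0<\dots<s_n$ be the initial times of the chain.

\emph{Step 1: value fields.} By backward induction on the stage $j$ we define smooth maps $W^j(m,\kappa)\in\HH^{r+1}$, on a neighborhood of $(m^j_{s_j},0)$ in $\HH^{-r}\times\R$, with $W^j(m^j_{s_j},0)=u^j(s_j)$. If the chain is not complete, let $W^n\equiv u^n(s_n)$; stage $n$ is then never played.

For every other stage, put $s:=s_{j+1}$. Consider solutions $(u,m^j+\rho)$ of \eqref{Eq:MFG} from $(t,m^j_t+\xi)$ in which $u$ has the jump
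\begin{equation}\label{Eq:Jump}
u(s-)=(1-\eta)\,u(s)+\eta\,W^{j+1}(m^j_s+\rho_s,\kappa).
\end{equation}
For $j=n$ there is no jump, and $\eta$ is a dummy variable. Appendix~\ref{App:Fixed} writes this problem as an equation
\begin{equation}\label{Eq:Fix}
\rho=\Psi_t(\xi,\rho,\eta,\kappa)\quad\text{in }E:=C([s_j,T];\HH^{-r}).
\end{equation}
Its linearization $\acal_t:E\times\R\to E$ in $(\rho,\eta)$ at the origin is Fredholm of index one and norm continuous in $t$. By Definition~\ref{Defn:Chain} its kernel is a line for every $t\in[s_j,T]$, so it is onto.

If $t$ is not conjugate, the functional $\ell(\rho,\eta)=\eta$ is nonzero on this line. If $t$ is conjugate, some functional $\ell(\rho,\eta)=\ip{\varphi}{\rho_T}$ is nonzero on it, by Lemma~\ref{Lem:UC}. We can therefore divide $[s_j,T]$ into finitely many closed intervals $I$, each with a functional $\ell_I$ of one of these forms, such that $(\acal_t,\ell_I)$ is invertible for all $t\in I$. We take $[s,T]$ as the last interval. We take $\ell_I=\eta$ on the first interval and on the two intervals adjacent to $s$. For $j=n$ a single interval is used.

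For $t\in I$ and small $(\xi,\theta,\kappa)$, the implicit function theorem gives a unique small solution $(\rho,\eta)=\Sigma_I(t,\xi,\theta,\kappa)$ of \eqref{Eq:Fix} with $\ell_I(\rho,\eta)=\theta$. Let $U_I(t,m^j_t+\xi;\theta,\kappa)$ be the corresponding value $u(t)$, using $u(s-)$ at the right end of the interval that ends at $s$. Both $\Sigma_I$ and $U_I$ are continuous in $t$. Their derivatives up to order three in the other variables are bounded, on a neighborhood that does not depend on $t$. With $I$ the first interval, set $W^j(m,\kappa):=U_I(s_j,m;\kappa,\kappa)$. This completes the induction. The fields have three properties.

(a) If $m$ is a probability measure, $U=U_I(\cdot,\cdot\,;\theta,\kappa)$ satisfies the master equation
\begin{equation}\label{Eq:Master}
\partial_tU+\Delta_xU-H(x,D_xU)+F(m)+D_mU\big[\Delta m-\dv(m\,\sa(\cdot,D_xU))\big]=0 .
\end{equation}
Indeed, if $(\rho,\eta)$ solves \eqref{Eq:Fix} at $t$, then $(\rho_{\cdot\vee t'},\eta)$ solves it at $t'>t$ with $\xi=\rho_{t'}$. This restart changes neither $\ell_I$ nor $u$ on $[t',T]$. By uniqueness, $U(t',m^j_{t'}+\rho_{t'})=u(t')$ for $t'$ near $t$. The flow $m^j+\rho$ consists of probability measures, so it is right differentiable in $\HH^{-r}$. The uniform bounds above imply that the directional derivatives of $U$ up to order two are continuous in $t$. Differentiating at $t'=t$ thus gives \eqref{Eq:Master} for the right time derivative. That derivative is continuous, so it is a true derivative. It is also bounded.

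(b) Suppose that $I$ and the next interval $I'$ meet at $t\neq s$. By uniqueness,
\[U_{I'}(t,m;\theta',\kappa)=U_I(t,m;\theta,\kappa)\quad\text{for}\quad\theta':=\ell_{I'}\big(\Sigma_I(t,m-m^j_t,\theta,\kappa)\big).\]

(c) For $t\geq s$, equation \eqref{Eq:Fix} does not involve $(\eta,\kappa)$, and so $U_{[s,T]}$ does not depend on $(\theta,\kappa)$. If $I$ ends at $s$, then \eqref{Eq:Jump} gives
\[U_I(s,m;\theta,\kappa)=(1-\theta)\,U_{[s,T]}(s,m)+\theta\,W^{j+1}(m,\kappa).\]

\emph{Step 2: the plan.} We first define deterministic reference flows. Let $\xi_0:=0$. Using the first interval $I$ of stage $j$, put
\[(\rho^j,\kappa):=\Sigma_I(s_j,\xi_j,\kappa,\kappa),\qquad\bar m^j:=m^j+\rho^j,\qquad\xi_{j+1}:=\rho^j_{s_{j+1}} .\]
Then $\|\rho^j\|_E\leq C\kappa$, and $\bar m^{j+1}$ starts on $\bar m^j$. By the restart property, the drift of $\bar m^j$ on each interval $I$ is $\bar b_t=\sa(\cdot,D_xU_I(t,\bar m^j_t;\bar\theta_I,\kappa))$, where $\bar\theta_I:=\ell_I(\rho^j,\kappa)$. Along $\bar m^j$ the numbers $\bar\theta_I$ obey the rule in (b). Also $\bar\theta_I=\kappa$ whenever $\ell_I=\eta$.

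The plan begins in stage $0$ with $\theta=\kappa$. On an interval $I$ of the current stage it promises
\begin{equation}\label{Eq:Promise}
y^i_t:=U_I(t,\hat m_t;\theta,\kappa)(X^i_t).
\end{equation}
At the junctions covered by (b), $\theta$ is updated by that rule with $m=\hat m_t$. When stage $j<n$ reaches $s=s_{j+1}$, the window $(s,s+e^{-N})$ is added to $\wcal$ and a lottery is held. A \emph{switch} occurs if the increment of the first coordinate of $X^1$ over the window is below its $\theta$-quantile under $\PP^0$. With $\pi_t:=\PP^0(\text{switch}\,|\,\fcal_t)$, the promise during the window is
\[y^i_t:=(1-\pi_t)\,U_{[s,T]}(s,\hat m_s)(X^i_s)+\pi_t\,W^{j+1}(\hat m_s,\kappa)(X^i_s).\]
At the end of the window we return to \eqref{Eq:Promise}. After a switch we do so in stage $j+1$ with $\theta=\kappa$. Otherwise we stay in stage $j$ until $T$.

Let $\bar m$ be the reference flow of the current stage. The plan \emph{fails} at the first of the following events:
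\begin{enumerate}
\item[(i)] $\|\hat m_t-\bar m_t\|_{-r}\geq c_0\kappa$ at a time outside the windows;
\item[(ii)] a window ends, and the increment of some player over it exceeds $1/N$;
\item[(iii)] a switch leads to stage $n$ of a chain that is not complete.
\end{enumerate}
Let $\bcal$ be the event of failure and $\tau$ its time, with $\tau:=T$ outside $\bcal$. If failure occurs at the end of a window, $y$ keeps its left limit. If it occurs at time $0$, put $y:=0$.

There are finitely many updates of $\theta$, and each is Lipschitz. Therefore $|\theta-\bar\theta_I|$ is at most $C$ times the largest value of $\|\hat m-\bar m\|_{-r}$ at the past junctions. Fix $c_0$ so small that this bound is at most $\kappa/2$ before failure. Then fix $\kappa_0$ so small that all arguments stay in the neighborhoods of Step 1. Every lottery has $\theta\in[\kappa/2,3\kappa/2]\subseteq(0,1)$, so the plan is well defined.

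\emph{Step 3: the hypotheses of Lemma~\ref{Lem:Correct}.} For $\phi^i(t,x):=U(t,\hat m_x)(x_i)$, the chain rule gives
\begin{align*}
z^{ij}:=D_j\phi^i&=\big(1_{i=j}D_xU+\tfrac1ND_mU[D_{x_j}\delta_{x_j}]\big)(x_i),\\
\sum_j\Delta_j\phi^i&=\big(\Delta_xU+D_mU[\Delta\hat m_x]\big)(x_i)+O(1/N).
\end{align*}
Thus $z^{ij}=O(1/N)$ for $j\neq i$, and
\[\sum_{j\neq i}\sa(x_j,z^{jj})\cdot z^{ij}=-D_mU\big[\dv(\hat m_x\,\sa(\cdot,D_xU))\big](x_i)+O(1/N).\]
By \eqref{Eq:Master}, $(\partial_t+\sum_j\Delta_j)\phi^i=-f^i(x,z)+O(1/N)$. It\^o's formula gives the required equation outside the windows. Inside a window, $y$ is a $\PP^0$-martingale. By (b) and (c), $y$ is continuous at the junctions and at the start of each window. At the end of a window it jumps by $O(1/N)$, because of (ii) and the bound on $\partial_tU$. We put these jumps and the $O(1/N)$ drifts into $R$. Finally, $y^i_T=G(\hat m_T)(X^i_T)$ outside $\bcal$.

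\emph{Step 4: the probability of failure.} Under the law $\Q$ of Lemma~\ref{Lem:Correct},
\[d\hat m=\Delta\hat m\,dt-\frac1N\sum_j\dv(a^j\delta_{X^j})\,dt+dM,\]
where $M$ is a continuous martingale in $\HH^{2-r}$ with quadratic variation at most $C/N$. The next estimate is pathwise. We may therefore let $\bar m$, inside a window, be the flow of the stage that the lottery selects, or of the old stage in case (iii). Then $\bar m$ is continuous, and $\varrho:=\hat m-\bar m-M$ solves
\[\partial_t\varrho-\Delta\varrho+\dv(\bar b\varrho)=\Delta M-\dv(\bar bM)-\frac1N\sum_j\dv\big((a^j-\bar b(X^j))\delta_{X^j}\big).\]
Before $\tau$, the right side is bounded in $\HH^{-r}$ by
\[C\Big(\|M_t\|_{2-r}+\sup_{t'\leq t}\|\hat m_{t'}-\bar m_{t'}\|_{-r}+\frac1N+1_\wcal(t)\Big).\]
Gronwall's lemma gives
\begin{equation}\label{Eq:Tube}
\sup_{t\leq\tau}\|\hat m_t-\bar m_t\|_{-r}\leq C(\Xi+1/N),\qquad\Xi:=\|\hat m_0-\mi\|_{-r}+\sup_{t\leq\tau}\|M_t\|_{2-r} .
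\end{equation}
Consider a martingale in a Hilbert space, started at zero. Suppose that it is continuous with quadratic variation at most $\gamma$, or discrete with increments whose squared uniform bounds sum to at most $\gamma$. Then its maximal norm exceeds $x$ with probability at most $Ce^{-cx^2/\gamma}$ \cite{KS91,P94}. Hence $\Q(\Xi>x)\leq Ce^{-cNx^2}$.

For large $N$, \eqref{Eq:Tube} shows that (i) requires $\Xi>c\kappa$. By Chebyshev's inequality, (ii) has probability at most $CN^3e^{-N}$. The law $\Q$ has no drift in the windows, so each switch has conditional probability $\theta\leq2\kappa$, and (iii) has probability at most $(2\kappa)^n$. Thus
\[\Q(\bcal)\leq Ce^{-cN\kappa^2}+(2\kappa)^n,\]
without the last term if the chain is complete. Let $\ccal$ be the union of $\bcal$, of $\{\Xi>c\kappa\}$, and of the event that a switch occurs. Then $\Q(\ccal)\leq Ce^{-cN\kappa^2}+2\kappa$. Outside $\ccal$, \eqref{Eq:Tube} gives $\sup_t\|\hat m_t-m^0_t\|_{-r}\leq C\kappa$. Lemma~\ref{Lem:Correct} now yields both claims.
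\end{proof}

Chains exist generically. This is the content of the next proposition, which is proved in Appendix~\ref{App:Generic}.

\begin{proposition}\label{Prop:Generic}
Fix $A$, $L$, $\mi$ and $F$.
\begin{enumerate}
\item For each $n\geq1$, there is an open dense set of $G\in\G$ for which every equilibrium from $(0,\mi)$ begins a chain that is complete or has length $n$.
\item If $F\in\Gp$, there is an open dense set of $G\in\Gp$ for which every equilibrium from $(0,\mi)$ begins a complete chain.
\end{enumerate}
\end{proposition}

We can now assemble the main result.

\begin{theorem}\label{Thm:Main}
Fix $A$, $L$, $\mi$ and $F$ as in Assumption~\ref{Ass}.
\begin{enumerate}
\item For every $G\in\G$ there is $C$ such that $h^\ve=h^{\vec0}$ whenever $\epsilon_N\leq e^{-CN}$. This set has at most one element.
\item If $F\in\Gp$, there is an open dense set of $G\in\Gp$ for which $h^\ve=h$ for all positive sequences $\epsilon_N\to0$ with $\log(1/\epsilon_N)=o(N)$.
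\item There is a dense $G_\delta$ set of $G\in\G$ for which $h^\ve=h$ for all positive sequences $\epsilon_N\to0$ with $\log(1/\epsilon_N)=O(\log N)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first claim take $C>C_*$. By Theorem~\ref{Thm:Rigid} and Pinsker's inequality, the total variation distance between $\PP^{\alpha^*}$ and the law of any $\epsilon_N$-Nash equilibrium tends to zero.

For the other two claims, Proposition~\ref{Prop:Inclusion} gives $h^\ve\subseteq h$. In the potential case, take $G$ as in Proposition~\ref{Prop:Generic}(2). Any $m\in h$ begins a complete chain. Apply Proposition~\ref{Prop:Build} with
\[\kappa_N^2:=\max\big\{N^{-1/2},\ (cN)^{-1}\log(C/\epsilon_N)\big\}.\]
The resulting profiles are $\epsilon_N$-Nash equilibria. Since $\kappa_N\to0$ and $N\kappa_N^2\to\infty$, their empirical flows converge to $m$.

In the general case, take $G$ in the intersection over $n$ of the sets in Proposition~\ref{Prop:Generic}(1), which is dense by Baire's theorem. If $\epsilon_N\geq N^{-p}$ for large $N$, apply Proposition~\ref{Prop:Build} with $\kappa_N=N^{-1/4}$ to a chain that is complete or has length $n>8p$.
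\end{proof}

\begin{remark}
The first two parts show that each other's scale is optimal. By Section~\ref{Sec:Example}, there is a nonempty open set of potential games to which part 2 applies and for which $\card h\geq2$. For these games, $o(N)$ in part 2 cannot be replaced by $O(N)$. Likewise, $e^{C_*N}$ in Theorem~\ref{Thm:Rigid} cannot be replaced by any $e^{o(N)}$.
\end{remark}

\begin{remark}\label{Rem:Free}
Free equilibria need neither genericity nor a potential. If $\mu^0$ is free, then $n=0$, no lottery is held, and $\bar m=m^0$. With $\kappa=\kappa_0$, estimate \eqref{Eq:Tube} and Lemma~\ref{Lem:Correct} show that $m^0$ is a limit of $e^{-cN}$-Nash equilibria for some $c>0$.
\end{remark}

\section{Conclusion}\label{Sec:Conclusion}
For generic potential games, the approximate $N$ player game that represents the whole set of mean field equilibria may be taken with any subexponential tolerance. At a sufficiently small exponential tolerance, every game in our class behaves like its exact equilibrium. For generic games without a potential, no polynomial accuracy in the Nash condition rules out any mean field equilibrium.

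Three questions remain open. First, we have not proved the subexponential statement for generic games without a potential, because our chains need not terminate there. Second, we have not identified the equilibria that survive the tolerance $e^{-cN}$ for a given $c$, beyond Remark~\ref{Rem:Free}. Third, our construction recovers deterministic equilibria using path dependent strategies. It does not address the random weak equilibria of \cite{L20}, or the restriction to Markovian strategies.

\appendix
\section{The mean field system as a parameterized fixed point}\label{App:Fixed}
We use two standard consequences of Duhamel's formula, the bound $\|e^{t\Delta}\phi\|_\sigma\leq Ct^{-1/2}\|\phi\|_{\sigma-1}$, and the singular Gronwall lemma.

First, the equation $-\partial_tu-\Delta u+H(x,Du)=f$, $u(T)=g$, with $f\in C([t_1,T];\HH^{r+1})$ and $g\in\HH^{r+1}$, has a unique solution in $C([t_1,T];\HH^{r+1})$. The solution is bounded in terms of the data. To see this, bound $Du$ uniformly using the linear growth of $H$, and then use Moser's estimate $\|H(\cdot,Du)\|_r\leq C(1+\|u\|_{r+1})$. The solution is smooth in $(f,g)$ by the implicit function theorem.

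Second, let $b$ be piecewise continuous in time with values in $\HH^r$. The propagator $\pcal^b_{t,t'}$ of $\partial_tm=\Delta m-\dv(bm)$ is bounded and strongly continuous on $\HH^\sigma$ for $|\sigma|\leq r$. It is analytic in $b$, uniformly in $(t,t')$.

Fix an equilibrium $\mu=(u,m)$ on $[t_1,T]$ and put $E:=C([t_1,T];\HH^{-r})$. For $\rho\in E$, let $\tilde u$ solve the Hamilton--Jacobi equation on all of $[t_1,T]$ with data $F(m+\rho)$ and $G(m_T+\rho_T)$. With $\tilde b:=\sa(\cdot,D\tilde u)$, define
\[\Psi_t(\xi,\rho)_{t'}:=\pcal^{\tilde b}_{t,t\vee t'}(m_t+\xi)-m_{t\vee t'},\qquad t'\in[t_1,T].\]
The fixed points of $\Psi_t(\xi,\cdot)$ correspond exactly to the solutions of \eqref{Eq:MFG} from $(t,m_t+\xi)$, with $\rho$ extended by $\xi$ before time $t$. If $\tilde u$ is given the jump \eqref{Eq:Jump}, we write $\Psi_t(\xi,\rho,\eta,\kappa)$. These maps are smooth, and continuous in $t$ for fixed arguments. Their derivatives up to order four are bounded near the origin, uniformly in $t$.

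At the origin, put
\[K_t:=D_\rho\Psi_t,\qquad\acal_t(\rho,\eta):=\rho-K_t\rho-\eta\,\partial_\eta\Psi_t .\]
Let $B_t\gamma$ be the derivative of $\Psi_t$ when a fixed function $\gamma\in\HH^{r+1}$ is added to $G$. Each of $K_t\rho$, $\partial_\eta\Psi_t$ and $B_t\gamma$ has the form
\[t'\longmapsto\int_t^{t\vee t'}\pcal^b_{t'',t'}\dv(m\Gamma Dv)(t'')\,dt'',\]
where $v$ solves a linear backward equation that does not depend on $t$. Hence $K_t$, $\acal_t$ and $B_t$ are Lipschitz in $t$ in operator norm. The displayed paths are bounded in $C([t_1,T];\HH^r)$ and Lipschitz in $\HH^{r-2}$, so $K_t$ is compact. It follows that $I-K_t$ and $\acal_t$ are Fredholm of index zero and one. Their kernels are the spaces in Definition~\ref{Defn:Chain}; the operator $\acal_t$ depends on the jump only through $q:=u'(s)-u(s)$. Compactness also shows that unit kernel vectors at times $t_k\to t$ subconverge to a unit kernel vector at $t$. In particular, the conjugate times form a compact subset of $[t_1,T)$.

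The next lemma is a variant of the backward uniqueness theorem of \cite{LM60}. Arguments of this kind are applied to mean field games in \cite{BC18}.

\begin{lemma}\label{Lem:UC}
Let $(v,\rho)$ be the difference of two equilibria, or a solution of the two differential equations in \eqref{Eq:Lin} on a closed interval, possibly with $DF$ replaced by its adjoint. If $(Dv,\rho)$ vanishes at one time, it vanishes identically. In particular, a solution of \eqref{Eq:Lin} with $\rho_T=0$ is zero, and two equilibria with the same terminal measure agree on their common interval.
\end{lemma}
\begin{proof}
Each component $w_k$ of $w=(Dv,\rho)$ is continuous in $\HH^2$ and $C^1$ in $\HH^0$. It satisfies $\|(\partial_t\pm\Delta)w_k\|_0\leq C\|w\|_1$ for one of the two signs. Suppose $w(t_*)=0$. Since both signs are allowed, it suffices to propagate the zero forward in time.

Let $\chi$ be a cutoff that equals $1$ on $[t_*,t_*+\delta/2]$ and vanishes at $t_*+\delta$. On $[t_*,t_*+\delta]$ put $\sigma:=t-t_*-\delta$ and $z:=e^{\lambda\sigma^2/2}\chi w$. With $S:=\pm\Delta-\lambda\sigma$ acting componentwise,
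\[Q:=e^{\lambda\sigma^2/2}(\partial_t\pm\Delta)(\chi w)=z'+Sz .\]
Since $z$ vanishes at both ends, integration by parts gives
\[\int\|Q\|_0^2\,dt=\int\big(\|z'\|_0^2+\|Sz\|_0^2+\lambda\|z\|_0^2\big)dt .\]
Also $\|Dz\|_0^2\leq\|Sz\|_0\|z\|_0+\lambda\delta\|z\|_0^2$. Therefore
\[\int\|z\|_1^2\,dt\leq(\lambda^{-1}+\lambda^{-1/2}+\delta)\int\|Q\|_0^2\,dt\leq(\lambda^{-1}+\lambda^{-1/2}+\delta)\Big(C\int\|z\|_1^2\,dt+C_\delta e^{\lambda\delta^2/4}\Big).\]
For small $\delta$ and large $\lambda$, the first term on the right is absorbed. Letting $\lambda\to\infty$ gives $w=0$ on $[t_*,t_*+\delta/2]$, and we iterate. For the last two claims, the terminal condition gives $(Dv,\rho)(T)=0$, and $v$ vanishes once $\rho$ does.
\end{proof}

\begin{lemma}\label{Lem:Onto}
For every $t$, $\ran(I-K_t)+\{B_t\gamma\;|\;\gamma\text{ a trigonometric polynomial}\}=E$.
\end{lemma}
\begin{proof}
Let $\mathbb{L}:=L^2(t,T;\HH^0)\times\HH^0$. For $k=(f,g)\in\mathbb{L}$, solve \eqref{Eq:Lin} with $(f,g)$ in place of $\dcal\rho:=(DF(m)\rho,DG(m_T)\rho_T)$ and with $\rho_t=0$. Call the resulting path $\rcal k$. We extend it by zero before $t$, and also identify it with $(\rho,\rho_T)\in\mathbb{L}$. Energy estimates show that $\rcal$ is bounded into $C([t,T];\HH^0)$. It is symmetric on $\mathbb{L}$, because
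\begin{equation}\label{Eq:Dual}
\int_t^T\ip{f'}{\rho}+\ip{g'}{\rho_T}=-\int_t^T\!\!\int m\,\Gamma Dv\cdot Dv'
\end{equation}
when $v'$ corresponds to $(f',g')$. Moreover $K_t=\rcal\dcal$ and $B_t\gamma=\rcal(0,\gamma)$.

The vectors $k-\dcal\rcal k-(0,\gamma)$ are dense in $\mathbb{L}$. Indeed, a vector $k^*$ orthogonal to all of them satisfies $k^*=\rcal\dcal^*k^*$ and has zero second component. It thus comes from a solution of \eqref{Eq:Lin} with adjoint couplings and $\rho_T=0$. The adjoints map $\HH^0$ into $\HH^r$, so this solution is smooth enough for Lemma~\ref{Lem:UC}, and $k^*=0$.

Given $\phi\in E$, put $\rho:=\phi+\rcal k$. Then
\[(I-K_t)\rho-B_t\gamma-\phi=\rcal\big(k-\dcal\rcal k-(0,\gamma)-\dcal\phi\big),\]
which can be made arbitrarily small in $E$. The subspace in the statement is therefore dense. It contains a closed subspace of finite codimension, so it equals $E$.
\end{proof}

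Finally, suppose that $F$ and $G$ have potentials $\mathsf F$ and $\mathsf G$. For a Borel feedback $\beta$ with values in $A$, let $m^\beta$ be its flow from $(t,m_t)$, and put
\[\jcal_t(\beta):=\int_t^T\Big(\int L(x,\beta)\,dm^\beta_{t'}+\mathsf F(m^\beta_{t'})\Big)dt'+\mathsf G(m^\beta_T).\]
Minimizers exist and are equilibria, as in \cite{LL07}. Indeed, the pairs $(m^\beta,\beta m^\beta)$ form a compact convex set, on which the $L$ term is convex and lower semicontinuous and the other terms are continuous. Varying along segments shows that a minimizer also minimizes the cost with $\mathsf F,\mathsf G$ replaced by their tangents. By \eqref{Eq:Gap}, its feedback is then $\sa(x,Du)$ for the corresponding value $u$.

For an equilibrium $\mu$, the difference $\jcal_t(\beta)-\jcal_t(b)$ equals $\iint\gap(x,\beta,Du)\,dm^\beta dt'$ plus the first order Taylor remainders of the potentials at $m$. For $v\in C([t,T];\HH^{r+1})$ put $j(\sigma):=\jcal_t(\sa(x,Du+\sigma Dv))$. The gap is then $H(x,Du)-H(x,Du+\sigma Dv)+\sigma D_pH(x,Du+\sigma Dv)\cdot Dv$. So $j$ is smooth, $j'(0)=0$, and
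\begin{equation}\label{Eq:Second}
j''(0)=\int_t^T\!\!\int m\,\Gamma Dv\cdot Dv+\int_t^T\ip{DF(m)\rho}{\rho}+\ip{DG(m_T)\rho_T}{\rho_T},
\end{equation}
where $\rho$ solves the forward equation in \eqref{Eq:Lin} with $\rho_t=0$. If $(v,\rho)$ solves all of \eqref{Eq:Lin}, then $j''(0)=0$ by \eqref{Eq:Dual}.

\section{Generic existence of chains}\label{App:Generic}
A \emph{perturbation at $m_T$} adds to $G$ the derivative of $m\mapsto(\chi p)(\Pi(m-m_T))$. Here $\Pi$ is the projection onto finitely many Fourier modes, $p$ is a quadratic or cubic form, and $\chi$ is a smooth, compactly supported cutoff equal to $1$ near zero. Such a perturbation belongs to $\Gp$, vanishes at $m_T$, and tends to zero with $p$. By enlarging the range of $\Pi$ and shrinking the support of $\chi$, we can make it vanish near finitely many other given measures.

For a finite dimensional space $P$ of trigonometric polynomials, let $\Pi_P$ be the $L^2$ projection onto $P$. A symmetric operator $S$ on $P$ defines a quadratic perturbation. It subtracts the map $\rho\mapsto B_tS\Pi_P\rho_T$ from both $I-K_t$ and $\acal_t$.

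\begin{lemma}\label{Lem:Trans}
Let $\tcal_t$ be either $I-K_t$ or $\acal_t$. Let $J$ be a compact set of times at which every nonzero element of $\ker\tcal_t$ has $\rho_T\neq0$. Then there is a space $P$ such that, for all $t\in J$,
\begin{equation}\label{Eq:P}
\ran\tcal_t+B_tP=E,\qquad\Pi_P\rho_T\neq0\ \text{ on }\ \ker\tcal_t\setminus\{0\}.
\end{equation}
For almost every symmetric $S$ on $P$, the perturbed operators satisfy $\dim\ker\tcal^S_t\leq1$ for all $t\in J$.
\end{lemma}
\begin{proof}
Both conditions in \eqref{Eq:P} hold once $P$ contains enough Fourier modes. For the first, use Lemma~\ref{Lem:Onto}, the openness of surjectivity and the compactness of $J$. For the second, use the subconvergence of unit kernel vectors. Both conditions pass to $\tcal^S_t$ for every $S$, since the perturbation takes values in $B_tP$ and vanishes when $\Pi_P\rho_T=0$.

Fix $k\geq2$ and a point $(t^\circ,S^\circ)$ at which the kernel has dimension $k$. The index is at most one, so some $\psi\in E^*\setminus\{0\}$ annihilates the range. By \eqref{Eq:P}, $\psi\circ B_{t^\circ}$ is represented on $P$ by a vector $p_0\neq0$. Also by \eqref{Eq:P}, two independent kernel vectors give independent values $p_1,p_2\in P$ of $\Pi_P\rho_T$.

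Near $(t^\circ,S^\circ)$, the Schur complement of the invertible block of $\tcal^S_t$ is a finite matrix. It vanishes exactly where the kernel has dimension $k$. It is Lipschitz in $t$ and smooth in $S$, with a jointly continuous $S$-derivative. At $(t^\circ,S^\circ)$, two of its entries have the $S$-derivatives $S'\mapsto-\ip{p_0}{S'p_1}$ and $S'\mapsto-\ip{p_0}{S'p_2}$. These functionals are independent, because $S'p_0$ ranges over all of $P$.

By the implicit function theorem, the points with a $k$-dimensional kernel lie locally on a Lipschitz graph over $t$ and all but two coordinates of $S$. The projection of such a graph to the space of $S$ has measure zero. Countably many graphs cover all points and all $k\geq2$.
\end{proof}

\begin{lemma}\label{Lem:Extend}
Let $\mu^0,\dots,\mu^n$ be a chain that is not complete. After adding an arbitrarily small element of $\Gp$ to $G$, it remains a chain, and $\mu^n$ is either free or supported by a regular equilibrium. If $n=0$ and $F,G\in\Gp$, the supporting equilibrium can be chosen free.
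\end{lemma}
\begin{proof}
Write $\mu=(u,m):=\mu^n$, with initial time $t_1$. For $j<n$, the equilibrium $\mu^j$ has no conjugate time in $[t_1,T]$, while $\mu$ has one. So $m_T\neq m^j_T$ by Lemma~\ref{Lem:UC}. All perturbations below vanish near these $m^j_T$ and are small enough to keep $\mu$ regular. They therefore preserve the chain.

By Lemmas~\ref{Lem:UC} and~\ref{Lem:Trans}, we may assume that $\dim\ker(I-K_t)\leq1$ for all $t$. This property survives further small perturbations. If $\mu$ is now free, we are done. Otherwise let $t_0\in(t_1,T)$ be its last conjugate time, let $\rho^\circ$ span $\ker(I-K_{t_0})$, and let $\psi\neq0$ annihilate $\ran(I-K_{t_0})$. By Lemmas~\ref{Lem:UC} and~\ref{Lem:Onto}, there is a trigonometric polynomial $\varphi$ with $\ip{\varphi}{\rho^\circ_T}\neq0$ and $\psi(B_{t_0}\varphi)\neq0$. We will use the cubic perturbation $\frac\gamma6\ip{\varphi}{\cdot-m_T}^3$ at $m_T$, with $\gamma\in\R$ small. It changes none of the $K_t$.

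\emph{Step 1: a second equilibrium.} For $t$ near $t_0$, the Lyapunov--Schmidt method reduces $\rho=\Psi_t(0,\rho)$ to a scalar equation $g(t,y)=0$, with $g(t,0)=0$. A root is simple exactly when the corresponding equilibrium from $(t,m_t)$ is regular. The function $g$ is continuous in $t$ and uniformly $C^3$ in $y$, so $\partial_yg$ and $\partial^2_yg$ are continuous. We have $\partial_yg(t_0,0)=0$, while $\partial_yg(t,0)\neq0$ for $t>t_0$.

The cubic perturbation changes $\partial_y^2g(t_0,0)=-\psi(D^2_\rho\Psi_{t_0}(\rho^\circ,\rho^\circ))$ by $-\gamma\,\psi(B_{t_0}\varphi)\ip{\varphi}{\rho_T^\circ}^2$. We may thus assume that $\partial^2_yg(t_0,0)\neq0$. For $s>t_0$ close to $t_0$, the function $g(s,\cdot)$ then has a second small root, and this root is simple. It gives a regular equilibrium $\mu'\neq\mu$ from $(s,m_s)$.

\emph{Step $1'$: a free second equilibrium when $n=0$ and $F,G\in\Gp$.} Consider the function $j$ of Appendix~\ref{App:Fixed} at time $t_0$, for the $v$ that corresponds to $\rho^\circ$. Then $j'(0)=j''(0)=0$. The cubic perturbation adds $\gamma\ip{\varphi}{\rho^\circ_T}^3$ to $j'''(0)$, so we may assume that $j'''(0)\neq0$. Some continuous feedback then has a strictly lower cost $\jcal_{t_0}$ than $b$. By continuity, the same holds for $\jcal_s$ when $s>t_0$ is close to $t_0$.

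Let $\mu'$ be a minimizer from $(s,m_s)$. Then $\mu'\neq\mu$, so $m'_T\neq m_T$. By concatenation of feedbacks, $\mu'$ is also a minimizer from $(t,m'_t)$ for every $t\geq s$. Choose $P$ satisfying \eqref{Eq:P} for the operators $I-K_t$ of $\mu'$ on $[s,T]$. Add the perturbation $\frac{\gamma'}2|\Pi_P(\cdot-m'_T)|^2$ at $m'_T$, with $\gamma'>0$ small, vanishing near $m_T$.

Let $(v,\rho)$ solve the new linearized system along $\mu'$ with $\rho_t=0$. By \eqref{Eq:Second},
\[0=j''_{\rm new}(0)=j''_{\rm old}(0)+\gamma'|\Pi_P\rho_T|^2,\]
and $j''_{\rm old}(0)\geq0$ by minimality. Hence $\Pi_P\rho_T=0$. So $(v,\rho)$ also solves the old system, and it vanishes by \eqref{Eq:P}. Thus $\mu'$ is free.

\emph{Step 2: making $\mu'$ support $\mu$.} Let $q:=u'(s)-u(s)$. By Lemma~\ref{Lem:UC}, $Dq\neq0$ and $m'_T\neq m_T$. Fix $t_2\in(t_0,s)$. From now on we use only quadratic perturbations at $m_T$ that vanish near $m'_T$, and we take them so small that $[t_2,T]$ contains no conjugate time of $\mu$.

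Let $Z$ be the set of $t\in[t_1,t_2]$ at which $\ker\acal_t$ has a nonzero element with $\rho_T=0$. This set is compact, and our perturbations do not change it. We claim that it is finite. By Lemma~\ref{Lem:UC}, such an element vanishes on $[s,T]$ and has $\eta\neq0$. Normalize it by $\eta=1$, so that $v(s-)=q$. Let $(v,\rho)$ be the solution belonging to $\min Z$. By the same lemma, it extends the solution belonging to any other $t\in Z$, and so $\rho_t=0$ for all $t\in Z$. At such a time $Dv(t)\neq0$, since otherwise $Dq=0$. Therefore
\[\ip{v(t)}{\partial_t\rho_t}=-\int m\,\Gamma Dv(t)\cdot Dv(t)<0 .\]
So each $t\in Z$ is an isolated zero of $\rho$, which proves the claim.

Suppose that $t\in Z$ is conjugate, with kernel vector $\rho$ and annihilator $\psi$ for $I-K_t$. Lemmas~\ref{Lem:UC} and~\ref{Lem:Onto} provide $P$ and a symmetric $S$ with $\psi(B_tS\Pi_P\rho_T)\neq0$. The kernel is a line, so any small nonzero multiple of $S$ makes $I-K_t$ invertible. After finitely many such steps, no time in $Z$ is conjugate.

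Choose a compact set $J\subseteq[t_1,t_2]\setminus Z$ that contains a neighborhood of the conjugate times. Lemma~\ref{Lem:Trans} gives an arbitrarily small perturbation for which $\dim\ker\acal_t\leq1$ on $J$. Times outside $J$ remain non-conjugate, so $\acal_t$ is onto there. Since $\acal_t$ has index one, its kernel is a line for every $t$. Hence $\mu'$ supports $\mu$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Generic}]
Because $A$ is bounded, the equilibrium flows of all games lie in one compact subset of $C([0,T];\HH^{-r})$. The correspondence $G\mapsto h$ has a closed graph. Suppose that all equilibria of a game are regular. By the implicit function theorem they are finite in number, and the equilibria of nearby games are exactly their continuations.

A chain also continues to nearby games. Indeed, its members are regular and can be continued one after another. The operators $I-K_t$ and $\acal_t$ vary continuously, uniformly in $t$, and invertibility and surjectivity are open conditions. This proves that the sets in both claims are open.

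For density we first make all equilibria regular. By Lemma~\ref{Lem:Onto} and compactness, there is a space $P$ with $\ran(I-K_0)+B_0P=E$ at every equilibrium from $(0,\mi)$. The pairs $(m,\gamma)$, where $\gamma\in P$ is small and $m$ is an equilibrium flow for $G+\gamma$, then form a smooth manifold of dimension $\dim P$. By Sard's theorem, its projection to $P$ has arbitrarily small regular values $\gamma$. For these, every equilibrium is regular. Note that the constant map $\gamma$ belongs to $\Gp$.

Each of the finitely many equilibria is now a chain of length zero. We treat them in turn with Lemma~\ref{Lem:Extend}, at most $n$ times each for the first claim and at most once each for the second. Every perturbation is chosen small enough to preserve the regularity of all equilibria from $(0,\mi)$ and the chains already built.
\end{proof}

\end{document}
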